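\documentclass{amsproc}
\usepackage{amssymb, amsfonts}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\DeclareMathOperator{\lspan}{span}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\numberwithin{equation}{section}

\begin{document}

\title[Phase retrieval and orthogonal complements]{Phase retrieval passes to
orthogonal complements almost everywhere}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass{Primary 42C15; Secondary 14P25}
\keywords{Phase retrieval, norm retrieval, orthogonal complements, erasures}

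\begin{abstract}
Subspaces which yield phase retrieval may have orthogonal complements which do
not. We ask how much information the complements can lose. We prove that in a
real or complex Hilbert space of finite dimension $N\ge3$, the complements of
any family yielding phase retrieval determine almost every signal up to phase,
and determine every signal up to finitely many possibilities. The same is true
if one of the subspaces is erased instead. Neither norm retrieval nor
genericity is assumed, and the proof is topological. Examples show that the
signals which the complements fail to determine can form a set of codimension
$O(\sqrt N)$, and that $2^{\lfloor\sqrt N\rfloor-1}$ signals can share the same
measurements.
\end{abstract}

\maketitle

\section{Introduction}

In phase retrieval one tries to identify a signal, up to a unimodular scalar,
from magnitudes alone. The version for frames was introduced in \cite{BCE}. The
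version in which one measures the norms $\|P_ix\|$ of orthogonal projections was
developed in \cite{CCPW}, where it was found that $\{P_i\}_{i=1}^M$ can yield
phase retrieval while $\{I-P_i\}_{i=1}^M$ does not. Bahmanpour, Cahill, Casazza,
Jasper and Woodland \cite{BCCJW} introduced \emph{norm retrieval} to explain
this: the complements inherit phase retrieval exactly when they determine the
norm of every signal. Sufficient conditions for this appear in
\cite{CCPW,BCCJW,CGJT,Hyp,TH}. Counterexamples in which the $P_i$ have rank one
are given in \cite{Hyp}.

These results concern the recovery of all signals, and they do not say what
remains when norm retrieval fails. Can the complements then confuse an open set
of signals? Can they confuse infinitely many signals with one another? We show
that both answers are no. For $N\ge3$, the complements of \emph{every} family
yielding phase retrieval in $\R^N$ or $\C^N$ determine almost every signal
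(Theorem \ref{complements}). Each remaining signal is determined up to at most
$2^{N-1}$ possibilities in the real case and $\binom{2N-2}{N-1}$ in the complex
case. The same conclusions hold when any one subspace is erased. We also show
that the exceptional set can have almost full dimension (Theorem \ref{large}),
and that the number of possibilities has no polynomial bound (Theorem
\ref{many}). We do not determine the exact extremal values of these two
quantities.

The recovery of almost every signal has been studied in its own right. It is
characterized for real frames in \cite{FMNW}, it is proved for sufficiently many
generic projections in \cite{HRWX}, and the least number of complex vectors it
requires was recently settled in \cite{Xu}. Theorems about generic families do
not decide our question, since the complements of a given family may be very
special. To our knowledge the question has not been considered before.

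We start from the observation in \cite{BCCJW} that the norm acts as one extra
measurement. This measurement orders each set of signals which the complements
cannot tell apart. We turn the ordering into a cycle in a product of two
projective spaces, and show that its transitivity is incompatible with an open
set of ambiguous signals. The argument is modelled on Hopf's use of the
intersection ring to prove that real projective space of dimension at least two
is not a hypersurface in Euclidean space \cite{Ho}. Non-embedding theorems were
applied to counting measurements in \cite{HMW,WX}. Maps which become embeddings
after coordinates are added are studied in topology as projected embeddings; see
\cite{AM}, and \cite{Go} for a single added coordinate.

\section{Preliminaries}

This section fixes our terminology and collects the facts we need about
semialgebraic sets. We write $\cH_N=\F^N$, where $\F$ is $\R$ or $\C$, and we put
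$\delta=\dim_\R\F$. Dimensions of semialgebraic sets are real dimensions, and
spans of self-adjoint operators are real spans. Two vectors $x,y$ differ by a
unimodular scalar if and only if $xx^*=yy^*$.

\begin{definition}
Let $\cA=\{A_i\}_{i=1}^M$ be self-adjoint operators on $\cH_N$, and write
$\cA(x)=(\langle A_ix,x\rangle)_{i=1}^M$. The \textbf{multiplicity} of $x$ is
\[
\mu(x)=\#\{yy^*:y\in\cH_N,\ \cA(y)=\cA(x)\},
\]
and the \textbf{ambiguous set} is $E(\cA)=\{x:\mu(x)>1\}$. The family yields
\textbf{phase retrieval} if $E(\cA)$ is empty, and \textbf{almost everywhere
phase retrieval} if $E(\cA)$ has Lebesgue measure zero. It yields \textbf{norm
retrieval} if $\cA(x)=\cA(y)$ implies $\|x\|=\|y\|$. These terms apply to
subspaces through their orthogonal projections.
\end{definition}

The following result is the background for our question.

\begin{theorem}\cite{BCCJW}\label{source}
Suppose $\{W_i\}_{i=1}^M$ yields phase retrieval. Then $\{W_i^\perp\}_{i=1}^M$
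yields phase retrieval if and only if it yields norm retrieval.
\end{theorem}

The set $E(\cA)$ is semialgebraic. We use the following standard properties of
such sets \cite[Chapters 2 and 9]{BCR}. Dimension is unchanged by closure, by
Zariski closure, and by taking the image under a semialgebraic map with finite
fibers. A semialgebraic map from a set of dimension $k$ to $\R^l$ has a fiber of
dimension at least $k-l$. A compact semialgebraic set of dimension $k$ is a
smooth $k$-dimensional submanifold outside a closed semialgebraic subset of
smaller dimension. It can also be triangulated compatibly with any finitely many
semialgebraic subsets.

All homology and cohomology groups have coefficients in $\Z_2$.

\begin{definition}
A \textbf{$k$-chain} in a compact semialgebraic set $Y$ is a function
$\alpha:Y\to\Z_2$ for which $\{\alpha=1\}$ is semialgebraic of dimension at most
$k$. Two such functions define the same chain if they differ on a set of
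dimension less than $k$. We identify a set with its indicator function.
\end{definition}

In a compatible triangulation a $k$-chain is a sum of $k$-simplices, and this
defines its boundary.

\begin{theorem}\label{chains}
Let $Y$ be a compact semialgebraic set.
\begin{enumerate}
\item \cite[Appendix]{MP} These chains compute $H_*(Y)$. A continuous
semialgebraic map $g$ induces a chain map $g_*$, which gives the usual map on
homology. If $g$ has finite fibers on $\{\alpha=1\}$, then
$(g_*\alpha)(\eta)=\sum_{g(\xi)=\eta}\alpha(\xi)$.
\item \cite{BH}, \cite[Section 11.3]{BCR} If $Y$ is a real algebraic set of
dimension $k$, then $Y$ is a $k$-cycle. In particular $H_k(Y)\ne0$.
\end{enumerate}
\end{theorem}

For a cycle $\alpha$ in a closed manifold, $[\alpha]$ will denote its Poincar\'e
dual cohomology class. We need the usual relation between intersections and cup
products in the following form.

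\begin{proposition}\label{cup}
Let $Y$ be a compact nonsingular real algebraic set of dimension $e$. For
$j=1,2$ let $\alpha_j$ be a $k_j$-cycle which vanishes outside a closed
semialgebraic set $Z_j$ of dimension $k_j$, and put $k=k_1+k_2-e$. Suppose that
near every point of $Z_1\cap Z_2$ outside a semialgebraic set of dimension less
than $k$, the $Z_j$ are transverse smooth submanifolds of dimensions $k_j$, and
$\alpha_j$ is constant on $Z_j$. Then the pointwise product $\alpha_1\alpha_2$
is a $k$-cycle and $[\alpha_1\alpha_2]=[\alpha_1][\alpha_2]$.
\end{proposition}

\begin{proof}
By duality, $\alpha_j$ defines a class in
$H^{e-k_j}(Y,Y\setminus Z_j)\cong H_{k_j}(Z_j)$. The product of these classes
lies in $H^{e-k}(Y,Y\setminus Z)\cong H_k(Z)$, where $Z=Z_1\cap Z_2$. Since
$\dim Z\le k$, this product is a $k$-cycle in $Z$, and its values can be
computed locally. Near a point as in the hypothesis, the two classes are the
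Thom classes of $Z_1$ and $Z_2$ multiplied by the constants $\alpha_1$ and
$\alpha_2$. By transversality, their product is $\alpha_1\alpha_2$ times the
Thom class of $Z$.
\end{proof}

\section{One missing measurement and finite multiplicity}

We will use only one property of the orthogonal complements.

\begin{definition}
A family $\cA=\{A_i\}_{i=1}^M$ of positive semidefinite operators is \textbf{one
measurement from phase retrieval} if there is a self-adjoint operator $B$ such
that $\cA\cup\{B\}$ yields phase retrieval.
\end{definition}

\begin{example}\label{basic}
Suppose the projections $\{P_i\}_{i=1}^M$ yield phase retrieval, and let each
$Q_i$ be either $P_i$ or $I-P_i$. The numbers $\|Q_ix\|$ and $\|x\|$ determine
$\|P_ix\|$. So $\{Q_i\}_{i=1}^M$ is one measurement from phase retrieval, with
$B=I$. The family $\{P_i\}_{i\ne j}$ is also one measurement from phase
retrieval, with $B=P_j$.
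\end{example}

For the rest of this section, $N\ge2$ and $\cA$, $B$ are as in the definition.

\begin{proposition}\label{positive}
The operator $S=\sum_{i=1}^MA_i$ is positive definite.
\end{proposition}

\begin{proof}
Otherwise there is $x\ne0$ with $A_ix=0$ for all $i$. Choose $y\ne0$ orthogonal
to $Bx$. Then $\cA\cup\{B\}$ takes the same values at $y+x$ and $y-x$, so
$xy^*+yx^*=0$. Hence $y$ is a multiple of $x$, and $\langle Bx,x\rangle=0$. Now
$\cA\cup\{B\}$ does not distinguish $x$ from $0$, a contradiction.
\end{proof}

In particular $\mu(0)=1$. For nonzero signals we pass to the projective space $X$
of $\cH_N$, realized as the compact nonsingular real algebraic set of rank one
projections. Write $[x]\in X$ for the point determined by $x\ne0$, and define
\begin{equation}\label{fh}
f([x])=\frac{\cA(x)}{\langle Sx,x\rangle}\in\R^M,\qquad
h([x])=\frac{\langle Bx,x\rangle}{\langle Sx,x\rangle}\in\R.
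\end{equation}
These are quotients of polynomials on $X$ whose denominator does not vanish. Each
point of $X$ has a representative with $\langle Sx,x\rangle=1$, which is unique
up to phase, and $\cA(x)$ determines $\langle Sx,x\rangle$. It follows that
$(f,h)$ is injective, and that $\mu(x)$ is the cardinality of the fiber of $f$
through $[x]$.

\begin{theorem}\label{finite}
If $\cA$ is one measurement from phase retrieval, then for every $x\in\cH_N$,
\[
\mu(x)\le2^{N-1}\ \text{ if }\F=\R,\qquad
\mu(x)\le\binom{2N-2}{N-1}\ \text{ if }\F=\C.
\]
\end{theorem}

\begin{proof}
A fiber of $f$ is a compact real algebraic set. The function $h$ maps it
homeomorphically onto a finite union of points and closed intervals, so it has no
homology in positive degrees. By Theorem \ref{chains}(2) it has dimension zero.
Thus $\mu(x)$ is finite.

To bound it, complexify the space of self-adjoint matrices. This gives the
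complex symmetric matrices if $\F=\R$ and all complex matrices if $\F=\C$. We call
the self-adjoint elements real points. Let $V$ be the variety of elements of rank
at most one. It is the cone over a Veronese or a Segre variety, so it is smooth
away from $0$ and its degree is $2^{N-1}$ or $\binom{2N-2}{N-1}$, respectively.
For $x\ne0$ put
\[
Z=\{\Lambda\in V:\Tr(A_i\Lambda)=\langle A_ix,x\rangle\text{ for all }i\}.
\]
The real points of $V$ have the form $\pm yy^*$. By Proposition \ref{positive},
those in $Z$ are the $\mu(x)$ matrices $yy^*$ with $\cA(y)=\cA(x)$. A section of
$V$ by an affine subspace has at most $\deg V$ isolated points, by B\'ezout's
inequality \cite[Example 12.3.1]{Fu}. It therefore suffices to show that each real
point $yy^*$ is isolated in the complex set $Z$.

The real tangent vectors to $V$ at $yy^*$ have the form
\[
yz^*+zy^*=\tfrac12\big((y+z)(y+z)^*-(y-z)(y-z)^*\big).
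\]
By phase retrieval, no nonzero matrix of this form is orthogonal to $B$ and to all
the $A_i$ in the trace inner product. So some $\dim_\C V-1$ of the equations
defining $Z$ have independent differentials on $V$ at $yy^*$. Since $V$ and these
equations are defined over $\R$, near $yy^*$ they cut out a smooth complex curve
with a holomorphic parametrization $\Lambda(t)$ which is real for real $t$. The
remaining equations cannot all hold identically in $t$, because $Z$ has finitely
many real points. Hence $yy^*$ is isolated in $Z$.
\end{proof}

Because the measurements are quadratic, one ambiguous pair produces a whole
projective line on which $f$ folds. This is well known in other forms; compare
\cite[Lemmas 2.3 and 3.5]{HRWX}.

\begin{proposition}\label{fold}
Let $\xi,\eta\in X$ be distinct points with $f(\xi)=f(\eta)$, and let $L$ be the
projective line over $\F$ through them. There is an involution $\sigma$ of $L$,
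with a semialgebraic fixed set of dimension $\delta-1$, such that
$f\circ\sigma=f$ on $L$.
\end{proposition}

\begin{proof}
Choose representatives $x,y$ of $\xi,\eta$ with $\cA(x)=\cA(y)$. For $s,t\in\F$,
\[
\langle A_i(sx+ty),sx+ty\rangle
=(|s|^2+|t|^2)\langle A_ix,x\rangle+2\re\big(s\bar t\langle A_ix,y\rangle\big).
\]
This is unchanged when $(s,t)$ is replaced by $(\bar t,\bar s)$. Take
$\sigma[sx+ty]=[\bar tx+\bar sy]$. Its fixed points are given by $|s|=|t|$.
\end{proof}

\section{Almost everywhere phase retrieval and orthogonal complements}

An injective polynomial map can lose injectivity on an open set when one
coordinate is dropped, as $t\mapsto(t^3-t,t)$ shows. We now prove that this does
not happen in phase retrieval. The idea is to show that a general enough
projective line has nonzero image in homology under the relation
$f(\xi)=f(\eta)$, while a line on which $f$ folds has image zero.

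\begin{theorem}\label{main}
Let $N\ge3$, and let $\cA$ be one measurement from phase retrieval in $\cH_N$.
Then $\dim E(\cA)<\delta N$. In particular, $\cA$ yields almost everywhere phase
retrieval.
\end{theorem}

\begin{proof}
Put $n=N-1\ge2$ and $m=\dim X=\delta n$, and let $f,h$ be as in \eqref{fh}. Write
$\xi\sim\eta$ if $f(\xi)=f(\eta)$, and write $\eta\prec\xi$ if in addition
$h(\eta)<h(\xi)$. The fibers of $f$ are finite by Theorem \ref{finite}, and each is
totally ordered by $\prec$. The relation
\[
R=\{(\xi,\eta)\in X^2:\xi\sim\eta\}
\]
is a compact real algebraic set. It projects onto $X$ with finite fibers, so it has
dimension $m$ and is an $m$-cycle. Let $\Delta\subset R$ be the diagonal.

\medskip
\emph{Claim 1:} There is a closed semialgebraic set $\Sigma\subset X$, which is a
union of fibers and has dimension less than $m$, such that $f$ restricted to
$X\setminus\Sigma$ is a smooth covering of an $m$-dimensional manifold.

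\emph{Proof of Claim 1:}
The compact set $Y=f(X)$ has dimension $m$. So it is a smooth $m$-dimensional
submanifold outside a closed semialgebraic set $Y_0$ of smaller dimension. Let
$C\subset X$ be the closed semialgebraic set on which $df$ has rank less than $m$.
If $C$ had an interior point, the constant rank theorem would give an infinite
fiber. Thus $\dim C<m$. Put $Y_1=Y_0\cup f(C)$ and $\Sigma=f^{-1}(Y_1)$. Then
$\dim\Sigma<m$, and $f:X\setminus\Sigma\to Y\setminus Y_1$ is a proper surjective
local diffeomorphism. It is therefore a covering, whose number of sheets may
depend on the component. This proves Claim 1.

\medskip
We now encode the ordering by a function $\Gamma:X^2\to\Z_2$. Set
\[
\Gamma(\xi,\eta)=
\begin{cases}
1&\text{if }\eta\prec\xi,\\
\#\{\zeta:\zeta\prec\xi\}\bmod2&\text{if }\eta=\xi,\\
0&\text{otherwise.}
\end{cases}
\]
Over a small connected open subset of $Y\setminus Y_1$, the order of the sheets by
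the values of $h$ does not change. Hence $\Gamma$ and $\Delta$ are locally constant
on $R$ at every $(\xi,\eta)\in R$ with $\xi\notin\Sigma$.

\medskip
\emph{Claim 2:} $\Gamma$ is an $m$-cycle.

\emph{Proof of Claim 2:}
Let $D=\{(\xi,\eta):\eta\prec\xi\}$. The continuous function $h(\xi)-h(\eta)$ does
not vanish on $R\setminus\Delta$, so $D$ is open and closed in $R\setminus\Delta$.
Thus near each point off the diagonal, $D$ coincides either with the cycle $R$ or
with the empty set. It follows that $\partial D$ is supported on $\Delta$. Let
$\rho(\xi,\eta)=(\xi,\xi)$. By Theorem \ref{chains}(1) we have $\Gamma=D+\rho_*D$.
Since $\rho$ is the identity on $\Delta$,
\[
\partial\Gamma=\partial D+\rho_*\partial D=\partial D+\partial D=0.
\]

\medskip
\emph{Claim 3:} For all $\xi,\eta,\zeta\in X$ the following hold in $\Z_2$:
\begin{align}
R(\xi,\eta)&=\Gamma(\xi,\eta)+\Gamma(\eta,\xi)+\Delta(\xi,\eta),\label{total}\\
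\Gamma(\xi,\eta)\Gamma(\xi,\zeta)
&=\Gamma(\xi,\eta)\Gamma(\eta,\zeta)+\Gamma(\xi,\zeta)\Gamma(\zeta,\eta)
+\Gamma(\xi,\eta)\Delta(\eta,\zeta).\label{baxter}
\end{align}
The second equation is a form of Baxter's identity for summation operators
\cite{Ba}.

\emph{Proof of Claim 3:}
Equation \eqref{total} holds because each fiber is totally ordered. In
\eqref{baxter} every term vanishes unless $\xi\sim\eta\sim\zeta$, so assume this.
If $\Gamma(\xi,\eta)=\Gamma(\xi,\zeta)$, then \eqref{baxter} follows from
\eqref{total} applied to $(\eta,\zeta)$. If $\Gamma(\xi,\eta)=1$ and
$\Gamma(\xi,\zeta)=0$, then $\eta\preceq\xi\preceq\zeta$ and $\eta\ne\zeta$. So
$\Gamma(\eta,\zeta)=\Delta(\eta,\zeta)=0$, and both sides vanish. In the remaining
case we find in the same way that $\zeta\prec\eta$. Then $\Gamma(\zeta,\eta)=0$, and
again both sides vanish.

\medskip
Recall that $H^*(X)=\Z_2[a]/(a^{n+1})$, where $a$ has degree $\delta$. We write
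$a,b,c$ for the generators coming from the successive factors of $X^2$ or $X^3$. The
class of the diagonal is $F(a,b)=\sum_{j=0}^na^jb^{n-j}$. By Claim 2 we may write
\[
[\Gamma]=G(a,b)=\sum_{j=0}^n\gamma_ja^jb^{n-j},\qquad\gamma_j\in\Z_2.
\]

\emph{Claim 4:} The coefficient of $ab^{n-1}$ in $[R]$ is $1$.

\emph{Proof of Claim 4:}
Regard each factor in \eqref{baxter} as a $2m$-cycle in $X^3$. The two factors of
each product are supported on two different sets among
\[
\{\xi\sim\eta\},\qquad\{\xi\sim\zeta\},\qquad\{\eta\sim\zeta\}.
\]
Any two of these meet in $\{\xi\sim\eta\sim\zeta\}$. The part of this intersection
with $\xi\in\Sigma$ has dimension less than $m$, since the fibers are finite. At any
other point of the intersection, Claim 1 lets us use $f$ to identify neighborhoods
of $\xi$, $\eta$ and $\zeta$ with one open set $U\subset Y\setminus Y_1$. The three
sets then become the three partial diagonals of $U^3$. Any two of them are
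transverse, and the cycles are locally constant on them. So Proposition \ref{cup}
applies to all four products, and \eqref{baxter} gives
\[
G(a,b)G(a,c)=G(a,b)G(b,c)+G(a,c)G(c,b)+G(a,b)F(b,c)
\]
in $H^*(X^3)$. For $1\le j\le n-1$, comparing the coefficients of
$a^{j+1}b^{n-j}c^{n-1}$ yields
\[
\gamma_j\gamma_1=\gamma_{j+1}\gamma_1+\gamma_{j+1}\gamma_j+\gamma_{j+1}.
\]
If $\gamma_j=\gamma_1$, this says that $\gamma_{j+1}=\gamma_1$. By induction
$\gamma_1=\dots=\gamma_n$. Since $n\ge2$, we have in particular
$\gamma_{n-1}=\gamma_1$. By \eqref{total}, $[R]=G(a,b)+G(b,a)+F(a,b)$, and the
coefficient of $ab^{n-1}$ in this class is $\gamma_1+\gamma_{n-1}+1=1$.

\medskip
\emph{Claim 5:} A point of $X$ which is not alone in its fiber lies in the Zariski
closure $\Sigma'$ of $\Sigma$.

\emph{Proof of Claim 5:}
Suppose $\xi_0\notin\Sigma'$ and $\xi_0\sim\eta_0\ne\xi_0$. Let $L$ and $\sigma$ be
given by Proposition \ref{fold}. The line $L$ is a connected real analytic manifold
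of dimension $\delta$ which is not contained in the algebraic set $\Sigma'$.
Therefore $\dim(L\cap\Sigma)<\delta$.

Consider $T=R\cap(L\times X)$. The part of $T$ with first coordinate in $\Sigma$ has
dimension less than $\delta$. Near every other point of $T$, the set $R$ is the
graph of a local diffeomorphism, so it is transverse to $L\times X$. By Proposition
\ref{cup}, $T$ is a $\delta$-cycle with $[T]=a^{n-1}[R]$. Claim 4 gives
$b\,[T]=a^nb^n$. In other words, $b$ takes the value $1$ on $T$. So if
$\pi:X^2\to X$ is the second projection, then $\pi_*T$ is nonzero in $H_\delta(X)$.

On the other hand,
\[
(\pi_*T)(\eta)=\#\{\xi\in L:\xi\sim\eta\}\bmod2.
\]
The involution $\sigma$ acts on the finite set being counted. The count is therefore
even unless $\eta$ is equivalent to a fixed point of $\sigma$. Since the fibers of
$f$ are finite, these $\eta$ form a set of dimension $\delta-1$. Hence $\pi_*T$ is
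the zero $\delta$-chain. This contradiction proves Claim 5.

\medskip
Finally, $\dim\Sigma'=\dim\Sigma<m$, and $E(\cA)$ is contained in
$\{x\ne0:[x]\in\Sigma'\}$. Thus $\dim E(\cA)<m+\delta=\delta N$.
\end{proof}

We can now say what remains of Theorem \ref{source} without norm retrieval.

\begin{theorem}\label{complements}
Let $N\ge3$, and let $\{W_i\}_{i=1}^M$ yield phase retrieval in $\cH_N$. Then each
of the following families yields almost everywhere phase retrieval:
\begin{enumerate}
\item the orthogonal complements $\{W_i^\perp\}_{i=1}^M$;
\item any family obtained by replacing some of the $W_i$ by $W_i^\perp$;
\item any family obtained by erasing one of the $W_i$.
\end{enumerate}
For each of them, every signal has multiplicity at most $2^{N-1}$ if $\F=\R$, and at
most $\binom{2N-2}{N-1}$ if $\F=\C$.
\end{theorem}

\begin{proof}
Combine Example \ref{basic} with Theorems \ref{finite} and \ref{main}.
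\end{proof}

\begin{remark}
In particular, if nonzero vectors $\{\varphi_i\}_{i=1}^M$ yield phase retrieval,
then the hyperplanes $\{\varphi_i^\perp\}_{i=1}^M$ yield it almost everywhere. The
same holds with the roles of vectors and hyperplanes exchanged. Both statements fail
without the words ``almost everywhere'' \cite[Examples 3.8 and 3.9]{Hyp}. For real
frames, part (3) also follows from the combinatorial characterizations in
\cite{BCE,FMNW}.
\end{remark}

The closure of $E(\cA)$ also has dimension less than $\delta N$. Outside it,
recovery is stable against all competing signals.

\begin{proposition}
Let $\cA$ be as in Theorem \ref{main}, and let $0\ne x\notin\overline{E(\cA)}$.
There is a constant $C_x$ such that
\[
\|xx^*-yy^*\|\le C_x\|\cA(x)-\cA(y)\|\quad\text{for all }y\in\cH_N.
\]
\end{proposition}

\begin{proof}
The self-adjoint $\Lambda$ with $\dim_\F(\F x+\Lambda\cH_N)\le2$ form a closed cone
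containing every $xx^*-yy^*$. By compactness, it suffices to show that no nonzero
$\Lambda$ in this cone satisfies $\Tr(A_i\Lambda)=0$ for all $i$. Such a $\Lambda$ is
indefinite by Proposition \ref{positive}. So $\Lambda=uu^*-vv^*$, where $u,v$ are
independent, $\cA(u)=\cA(v)$ and $x\in\lspan\{u,v\}$. By Proposition \ref{fold} the
ambiguous signals are dense in $\lspan\{u,v\}$, contrary to the choice of $x$.
\end{proof}

The restriction on the dimension is needed, and one erasure cannot in general be
replaced by two.

\begin{example}
The subspaces $\R^2$, $\lspan\{e_1\}$ and $\lspan\{e_1+e_2\}$ yield phase retrieval
in $\R^2$, since their projections span the symmetric matrices. Their complements
measure only $|x_2|$ and $|x_1-x_2|$, which leaves almost every signal ambiguous. In
$\R^3$, five vectors of which every three are independent yield phase retrieval
\cite{BCE}. Erasing two of them leaves a basis, and again almost every signal is
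ambiguous.
\end{example}

\begin{problem}
For large $N$, how many members can always be erased from a family yielding phase
retrieval without losing almost everywhere phase retrieval?
\end{problem}

\section{Large ambiguous sets and large multiplicities}

By Proposition \ref{fold}, whenever the complements fail phase retrieval in $\R^3$,
their ambiguous set has codimension one. One might still hope that in high
dimensions the ambiguous set and the multiplicities are always small. This section
shows that they are not. We first use a standard dilation (compare \cite{Ha}) to
reduce the construction of subspaces to that of positive operators.

\begin{proposition}\label{dilate}
Let $d,s\ge2$. Suppose $\cA$ is one measurement from phase retrieval in $\cH_d$ and
its members have rank at most $s$. For every $N\ge d+s$ there are a linear injection
$J:\cH_d\to\cH_N$ and projections $\{P_j\}_{j=1}^M$ onto nonzero proper subspaces of
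$\cH_N$ such that:
\begin{enumerate}
\item $\{P_j\}_{j=1}^M$ yields phase retrieval;
\item if $\cA(x)=\cA(y)$, then $\|(I-P_j)Jx\|=\|(I-P_j)Jy\|$ for all $j$.
\end{enumerate}
\end{proposition}

\begin{proof}
By Proposition \ref{positive}, we may add a multiple of $S$ to $B$ to make it
positive definite. After a linear change of variables, which we absorb into $J$, we
may assume $B=I$. We may also assume $0<\|A_i\|<1$ for all $i$. Write
$\cH_N=\cH_d\oplus\mathcal K$, and let $J$ be the inclusion.

For each $i$, and each partial isometry $U:\cH_d\to\mathcal K$ whose initial space is
the range of $A_i$, put
\[
V_{i,U}=\begin{pmatrix}A_i^{1/2}\\U(I-A_i)^{1/2}\end{pmatrix},\qquad
Q_{i,U}=V_{i,U}V_{i,U}^*.
\]
Since $V_{i,U}^*V_{i,U}=U^*U$, the operator $Q_{i,U}$ is a projection of the same rank
as $A_i$. Its upper left block is $A_i$. The difference $Q_{i,U}-Q_{i,-U}$ has zero
diagonal blocks, and its lower left block is $2U(A_i-A_i^2)^{1/2}$.

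The real span of these $U$ consists of all operators vanishing on $\ker A_i$, as one
sees by changing the sign of the image of one vector in an orthonormal basis of the
initial space. The operator $(A_i-A_i^2)^{1/2}$ is invertible on the range of $A_i$,
and these ranges span $\cH_d$. Hence the differences span all self-adjoint operators
with zero diagonal blocks. It follows that the $Q_{i,U}$, together with the
projections onto nonzero subspaces of $\mathcal K$, span the space $\mathcal L$ of all
self-adjoint operators whose upper left block lies in $\lspan\cA$.

From these projections choose a finite spanning set $\{Q_j\}_{j=1}^M$ for
$\mathcal L$. Include in it the projections $Q',Q''$ onto two orthogonal lines in
$\mathcal K$, and also $Q'+Q''$. Put $P_j=I-Q_j$. Then (2) holds. Moreover,
\[
(I-Q')+(I-Q'')-(I-Q'-Q'')=I,
\]
so the span of the $P_j$ contains $I$, and hence contains $\mathcal L$.

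Suppose $x\oplus x'$ and $y\oplus y'$ have the same measurements under $\{P_j\}$. The
operators in $\mathcal L$ give $x'x'^*=y'y'^*$, $x'x^*=y'y^*$ and $\cA(x)=\cA(y)$. The
identity then gives $\|x\|=\|y\|$. Since $\cA\cup\{I\}$ yields phase retrieval,
$xx^*=yy^*$. So all blocks of $(x\oplus x')(x\oplus x')^*$ and
$(y\oplus y')(y\oplus y')^*$ agree, which proves (1).
\end{proof}

Our first construction shows that $\delta N$ in Theorem \ref{main} cannot be replaced
by $(1-\varepsilon)\delta N$ for any fixed $\varepsilon>0$. It combines the classical
flipping of zeros \cite{Wa} with a reflection argument on two lines, an idea used by
Jaming \cite{Ja}.

\begin{theorem}\label{large}
For every $N\ge50$ there are subspaces $\{W_i\}_{i=1}^M$ yielding phase retrieval in
$\cH_N$ such that the ambiguous set of $\{W_i^\perp\}_{i=1}^M$ has dimension at least
$\delta(N-7\sqrt N)$.
\end{theorem}

\begin{proof}
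Let $k=\lfloor\sqrt N\rfloor$ and $r=\lfloor N/k\rfloor-3$. Then
\begin{equation}\label{count}
2\le r<k,\qquad k(r+3)\le N<k(r+4).
\end{equation}
Identify $\cH_{kr}$ with the polynomials $p(z)$ of degree less than $r$ with
coefficients in $\F^k$. Let $z_1,\dots,z_{2r-1}$ be distinct points on the line
$\re z=1$. For numbers $c_j\ge0$ to be chosen later, consider the positive
semidefinite forms
\begin{align}
&|\langle p(z),w\rangle|^2&&(\re z=0,\ w\in\C^k),\label{axis}\\
&\|p(z_j)\|^2+c_j\|p(-1)\|^2&&(1\le j\le2r-1).\label{line}
\end{align}
Over either field they have rank at most $3k$. Let $\cA$ consist of the forms
\eqref{line} and a finite spanning subset of the forms \eqref{axis}. Let $B$ be the
form $\|p(-1)\|^2$.

We check that $\cA\cup\{B\}$ yields phase retrieval. Suppose $p\ne0$ and $q$ have the
same measurements. By \eqref{axis}, $p(z)p(z)^*=q(z)q(z)^*$ on the imaginary axis. So
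the $2\times2$ minors of the pair $(p,q)$ vanish identically, and $q=\theta p$ for a
rational function $\theta$ with $|\theta|=1$ on that axis. On the line $\re z=1$, the
difference $\|p(z)\|^2-\|q(z)\|^2$ is a polynomial in $\operatorname{Im}z$ of degree at
most $2r-2$. By \eqref{line} and the measurement $B$, it vanishes at $2r-1$ points.
Hence $|\theta|=1$ on this line as well. The identity theorem now gives
\[
\theta(z)\overline{\theta(-\bar z)}=1=\theta(z)\overline{\theta(2-\bar z)}.
\]
Thus $\theta$ has period $2$. Being rational, it is a unimodular constant, and it lies
in $\F$ because $q=\theta p$.

Next we choose the $c_j$. The polynomials $u$ of degree less than $r-1$ with
coefficients in $\F^k$ and $u(-1)\ne0$ form a set of dimension $\delta k(r-1)$. On this
set, the map
\[
u\longmapsto\big(\|u(z_j)\|^2/\|u(-1)\|^2\big)_{j=1}^{2r-1}
\]
has a fiber $\mathcal U$ of dimension at least $\delta k(r-1)-(2r-1)$. Let
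$(c_j)_{j=1}^{2r-1}$ be its value on $\mathcal U$.

For $u\in\mathcal U$ put $p=(z-1)u$ and $q=(z+1)u$. These are linearly independent.
Since $|z-1|^2-|z+1|^2=-4\re z$, the forms \eqref{axis} agree on $p$ and $q$, and the
forms \eqref{line} differ by
\[
-4\|u(z_j)\|^2+4c_j\|u(-1)\|^2=0.
\]
So $(z-1)\,\mathcal U\subset E(\cA)$. By \eqref{count},
\[
\dim E(\cA)\ge\delta(N-5k)-2k\ge\delta(N-7\sqrt N).
\]
Proposition \ref{dilate}, with $d=kr$ and $s=3k$, completes the proof.
\end{proof}

The second construction shows that the bounds in Theorem \ref{finite} cannot be
replaced by a polynomial in $N$.

\begin{theorem}\label{many}
For every $N\ge4$ there are subspaces $\{W_i\}_{i=1}^M$ yielding phase retrieval in
$\cH_N$ and a signal whose multiplicity for $\{W_i^\perp\}_{i=1}^M$ is at least
$2^{\lfloor\sqrt N\rfloor-1}$.
\end{theorem}

\begin{proof}
Let $r=\lfloor\sqrt N\rfloor$. Let $\mathcal S$ consist of the empty set and the
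two-element subsets of $\{1,\dots,r\}$, and put $d=|\mathcal S|$. Then $d\ge2$ and
$2d=r^2-r+2\le N$. Index the coordinates of $\cH_d$ by $\mathcal S$. Let $K$ be the
space of real symmetric matrices
\[
\Lambda=\big(\phi(a\mathbin{\triangle}b)\big)_{a,b\in\mathcal S},
\]
where $\triangle$ is the symmetric difference and $\phi$ is any real function on
subsets with $\phi(\emptyset)=0$. The orthogonal complement of $K$ in the self-adjoint
matrices over $\F$ contains $I$. It therefore has a basis $\cA$ of positive definite
matrices, and $\cA(x)=\cA(y)$ if and only if $xx^*-yy^*\in K$.

For $\varepsilon\in\{\pm1\}^r$ with $\varepsilon_1=1$, let
$x_\varepsilon=(\prod_{j\in a}\varepsilon_j)_{a\in\mathcal S}$. The $(a,b)$ entry of
$x_\varepsilon x_\varepsilon^*$ is $\prod_{j\in a\triangle b}\varepsilon_j$. So these
$2^{r-1}$ matrices are distinct and their differences lie in $K$. Thus
$\mu(x_\varepsilon)\ge2^{r-1}$. By Proposition \ref{dilate} with $s=d$, it remains to
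show that $\cA$ is one measurement from phase retrieval.

Let $\Lambda\in K$ be nonzero of rank at most two. It is real symmetric with trace zero,
so $\Lambda=uv^T+vu^T$ for some real vectors $u,v$. Since its diagonal vanishes, $u$ and
$v$ have disjoint supports. Call $a,b\in\mathcal S$ \emph{opposite} if one lies in the
support of $u$ and the other in the support of $v$. This happens if and only if
$\phi(a\mathbin{\triangle}b)\ne0$.

\medskip
\emph{Claim:} The supports of $u$ and $v$ cover $\mathcal S$.

\emph{Proof of Claim:}
We write $12$ for $\{1,2\}$, and so on. First, $\phi$ is nonzero on some two-element
set. If not, it is nonzero on a four-element set, say $1234$. Then $12,34$ are opposite,
and so are $13,24$. Hence $13$ is opposite to $12$ or to $34$, which gives
$\phi(23)\ne0$ or $\phi(14)\ne0$, a contradiction.

So we may assume $\phi(12)\ne0$. Then $\emptyset,12$ are opposite, and so are $1j,2j$
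for every $j\ge3$. For distinct $j,l\ge3$, the set $1j$ is therefore opposite to $1l$ or
to $2l$. Thus $\phi(jl)\ne0$ or $\phi(12jl)\ne0$, and $jl$ is opposite to $\emptyset$ or
to $12$. Every member of $\mathcal S$ has now appeared in an opposite pair, which proves
the claim.

\medskip
Replace by zero every entry of $\Lambda$ whose absolute value is not maximal. The result
is again a nonzero member of $K$. It equals $u'v'^T+v'u'^T$, where $u'$ and $v'$ keep
only the entries of largest absolute value in $u$ and in $v$, respectively. The claim
applied to this matrix shows that $u'=u$ and $v'=v$. Consequently $\Lambda$ is a multiple
of a matrix with entries in $\{0,\pm1\}$.

There are finitely many nonzero symmetric matrices with entries in $\{0,\pm1\}$. Choose a
real symmetric $B$ which is orthogonal to none of them. Then no nonzero $xx^*-yy^*$ is
orthogonal to all of $\cA\cup\{B\}$, so this family yields phase retrieval.
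\end{proof}

For complements of families yielding phase retrieval in large dimension $N$, the least
codimension of the ambiguous set thus lies between $1$ and $7\delta\sqrt N$. The logarithm
of the largest multiplicity lies between constant multiples of $\sqrt N$ and $N$.

\begin{problem}
Are both of these quantities of order $\sqrt N$?
\end{problem}

\end{document}
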